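# Sharp Sample Bounds for Convex Hull Diffusion on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive Embedding computes an embedding on $M$ nodes of a similarity graph and extends it to the other nodes, for instance by convex combinations. We determine how accurate a convex extension can be. Consider $k$-bandlimited signals on connected weighted graphs with at most $N$ nodes and relative spectral gap at least $\gamma$. If $3\le k\le M\le cN$ and $0<\gamma\le c/k$, the worst-case error of the best samples and weights is, up to absolute constants,

$$\left(\frac{\min\{\ln(N/M),\ \gamma^{-1/2},\ M^{2/(k-1)}\}}{M^2}\right)^{1/(k-2)}.$$

When size and gap are unrestricted, a small error $\epsilon$ therefore costs $(\Theta(1)/\epsilon)^{(k-1)/2}$ samples. This exponent exceeds that of classical polytope approximation by $1/2$. Capturing energy is much cheaper. For a nonnegative kernel of rank $k$, a suitable choice of $M\ge k$ samples retains a fraction $1-(k-1)/M$ of the energy of every localized atom, and this is optimal whenever $k$ divides $M+1$.

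## 1 Introduction

Embedding a large dataset is expensive, so one often embeds a small sketch and interpolates the rest. Paratte, Perraudin and Vandergheynst [1] do this on a similarity graph. They prove that random samples capture most of the energy of a filter localized at any given node, and they report that $O(\log N)$ samples usually suffice in practice. Their most successful interpolation rule, convex hull diffusion, places each node at a weighted average of the embedded samples.

Two questions remain. The first is how many samples are really needed to capture energy everywhere. For a rectangular kernel of rank $k$ and a loss $\delta$, [1, Theorem 2] uses order $\delta^{-2}k\log k$ samples, as does [2]. Deterministic selection in the style of Batson, Spielman and Srivastava [3] removes the logarithm. The recent equal-weight inequality [4, Proposition 8] retains a fraction $(1-\sqrt{k/M})^2$, which still requires order $k/\delta^2$ samples.

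The second question is how many samples make the interpolation accurate. It is not analyzed in [1]. With signed weights, $k$ samples recover every $k$-bandlimited signal exactly. Positivity has been known to limit approximation since Korovkin [5]; see [6] for a recent sharp result on spheres.

On a general graph, the closest tools concern the approximation of a convex body in $\mathbb R^d$, here with $d=k-1$. Dudley [7] and Bronshtein and Ivanov [8] obtain polytopes of size $O_d(\epsilon^{-(d-1)/2})$. Naszódi, Nazarov and Ryabogin [9] obtain the constant $e^{O(d)}$, and Arya, da Fonseca and Mount [10] give bounds in terms of surface area.

These results measure the error at one scale, whereas the entries of a graph eigenvector can occupy many scales. Treating the scales separately multiplies the number of samples by $\log N$. We show that the true cost is the square root of the number of scales, and that it saturates at $\epsilon^{-1/2}$. We also show that the spectral gap controls how many scales matter.

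**Contributions.**

- We construct weighted graphs on which every convex hull diffusion has the error stated in the abstract, in the parameter range given there.
- We prove a matching upper bound. It rests on a polytope approximation theorem with pointwise relative error and a concentration lemma for eigenvectors.
- For each fixed $k\ge6$, we show that the adapted sampling of [1], followed by suitable convex weights, attains the optimal worst-case rate $M^{-2/(k-1)}$.
- For nonnegative kernels, we reduce the cost of capturing energy from order $k/\delta^2$ to about $(k-1)/\delta$ chosen samples, with a matching example.

**Organization.** Section 2 fixes notation. Section 3 treats energy, and Section 4 states the results on diffusion. Section 5 constructs the extremal graphs and proves the lower bound. Section 6 discusses limitations. The remaining proofs are in the appendix.

## 2 Background

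**Graph nomenclature.** A graph $\mathcal G$ has $n$ nodes and symmetric weights $W_{ij}\ge0$. Its combinatorial Laplacian is $(Lx)_i=\sum_jW_{ij}(x_i-x_j)$.

**Spectral theory.** The eigenvalues of $L$ are $0=\lambda_0\le\lambda_1\le\cdots$, with orthonormal eigenvectors $u_0,u_1,\dots$. If $\lambda_k>\lambda_{k-1}$, the *$k$-bandlimited* signals form the range of $U_k=(u_0|\cdots|u_{k-1})$.

We also use paths with node masses $\mu_j$ and edge conductances $c_{ij}$. Their Laplacian is $\mu_j^{-1}\sum_ic_{ij}(f_j-f_i)$. Every nonzero eigenvalue of such a path satisfies

$$\lambda\ \ge\ \Big(\sum_j\mu_j\Big)^{-1}\Big(\sum_{\rm edges}c_{ij}^{-1}\Big)^{-1}. \tag{1}$$

Indeed, a mean-zero $f$ has $\max f^2\le(\max f-\min f)^2\le\big(\sum c_{ij}^{-1}\big)\sum c_{ij}(f_i-f_j)^2$.

**Localization operator.** For a kernel $g$, the atom $\mathcal T_ig$ is the $i$-th column of $g(L)$. The rank of $g$ is that of $g(L)$. The adapted distribution of [1] is $p_i=|\mathcal T_ig|^2/\|g(L)\|_F^2$.

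**Additional notation.** We write $|\cdot|$ for the Euclidean norm, $d=k-1$ and $D=k-2$. The letters $c,C$ denote positive absolute constants that may change between occurrences. For $\delta\le1$, the unit sphere of $\mathbb R^\ell$ has a $\delta$-net of at most $C^\ell\delta^{-(\ell-1)}$ points.

## 3 Sampling on graphs

We keep the estimator of [1, Theorem 2], including its weights, and optimize the choice of samples.

**Theorem 1.** *Let $g\ge0$ be a kernel of rank $k\ge1$ on any graph, and let $M\ge k$. There are nodes $\omega_1,\dots,\omega_M$ in the support of $p$, possibly repeated, such that*

$$\frac1M\sum_{a=1}^M\frac{\mathcal T_ig[\omega_a]^2}{p_{\omega_a}}\ \ge\ \Big(1-\frac{k-1}{M}\Big)|\mathcal T_ig|^2\qquad\text{for every node } i.$$

*If $k$ divides $M+1$, the factor cannot be increased.*

The bound of [4] protects every signal in the range of $g(L)$. Theorem 1 protects only the atoms, which is what [1, Theorem 2] asks for. The gain comes from the fact that a poorly covered node can itself be sampled.

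## 4 Graph transductive learning

### 4.1 Convex hull diffusion

A *convex hull diffusion with $M$ samples* is a row-stochastic $n\times n$ matrix $A$ with at most $M$ nonzero columns. This includes the rule of [1] whenever its similarities are nonnegative, as they are for the heat kernel. Define

$$\operatorname{err}(A)=\|(I-A)U_k\|_{op},\qquad e_M(\mathcal G)=\min_A\operatorname{err}(A).$$

Both the samples and the weights may depend on the graph. Let $\mathfrak G(N,k,\gamma)$ be the class of connected graphs with $k<n\le N$ and $\lambda_k\ge(1+\gamma)\lambda_{k-1}$.

**Theorem 2.** *There is an absolute constant $c_*>0$ such that, if $3\le k\le M\le c_*N$ and $0<\gamma\le c_*/k$, then*

$$c\Big(\frac{\Lambda}{M^2}\Big)^{\frac1{k-2}}\le\sup_{\mathcal G\in\mathfrak G(N,k,\gamma)}e_M(\mathcal G)\le C\Big(\frac{\Lambda}{M^2}\Big)^{\frac1{k-2}},$$

*where*

$$\Lambda=\min\big\{\ln(N/M),\ \gamma^{-1/2},\ M^{2/(k-1)}\big\}.$$

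*The upper bound needs only $3\le k\le M\le N/3$ and $0<\gamma\le1$.*

The quantity $\Lambda$ counts the scales that the diffusion has to resolve. We note three consequences.

1. Letting $N\to\infty$ and $\gamma\to0$, the worst-case error has order $M^{-2/(k-1)}$. For $\epsilon\le c$, the number of samples required thus lies between $(c/\epsilon)^{(k-1)/2}$ and $(C/\epsilon)^{(k-1)/2}$.
2. For $k=3$, the case of a planar Laplacian eigenmap, the error has order $\min\{\ln(N/M),\gamma^{-1/2},M\}/M^2$. The familiar rate $M^{-2}$ for inscribed polygons can degrade to $M^{-1}$.
3. If $k\ge\ln\ln N$ and $M=\lceil k\ln N\rceil\le c_*N$, the worst-case error is at least an absolute constant. With the same budget, Theorem 1 captures all but a fraction $1/\ln N$ of the energy at every node.

### 4.2 Polytopes with relative error

The upper bound uses the following multiscale form of the theorems in [7, 8].

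**Theorem 3.** *Let $d\ge2$, $0<\epsilon\le1$ and $0<a\le b$. Every finite set $X\subset\{x\in\mathbb R^d:|x|\le b\}$ has a subset $S$ such that*

$$\operatorname{dist}\big(x,\operatorname{conv}(S\cup\{0\})\big)\le\epsilon\max\{a,|x|\}\quad\text{for all }x\in X,$$

*and*

$$|S|\le C^d\,\epsilon^{-(d-1)/2}\,\min\{1+\ln(b/a),\ 1/\epsilon\}^{1/2}.$$

Taking $a$ to be the least nonzero norm in $X$ gives error $\epsilon|x|$ with $(C/\epsilon)^{d/2}$ points, however widely the norms vary.

### 4.3 Optimality of the sampling scheme

The authors of [1] regard adapted sampling as a candidate for optimality. For convex hull diffusion, it attains the optimal rate in $M$.

**Theorem 4.** *Let $\mathcal G$ be connected with $\lambda_k>\lambda_{k-1}$, and let $k\ge6$. Draw $M\ge5k$ independent samples from the adapted distribution of the rectangular kernel $g(L)=U_kU_k^T$. With probability at least $3/4$, some convex hull diffusion on these samples has error at most $CkM^{-2/(k-1)}$.*

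Up to the factor $Ck$, this matches the worst case over graphs of unrestricted size and gap. The weights come from projecting onto the convex hull of the sampled rows of $U_k$.

## 5 Extremal graphs

We construct a graph whose spectral embedding lies on a slightly curved cone. The cone spans $H$ logarithmic scales, and each scale carries comparable energy.

**Proposition 5.** *There is an absolute constant $\alpha>0$ with the following property. Let $k\ge3$ and $H\ge1$, let $m\ge H$ be an integer, and put $\sigma=\sqrt H/m$. Let $\Theta$ be a $\sigma$-separated subset of the unit sphere of $\mathbb R^D$ whose uniform distribution has mean $0$ and covariance $I/D$. Then some connected graph with at most $Cm|\Theta|e^{2H}$ nodes satisfies*

$$\lambda_k\ge\Big(1+\frac{\alpha}{3kH^2}\Big)\lambda_{k-1},\qquad e_M(\mathcal G)\ge c\sigma^2\quad\text{for all }M\le m|\Theta|/2.$$

Sections 5.1–5.3 prove the proposition. The value of $\alpha\le1/100$ is fixed at the end of Section 5.1, and no constant before that point depends on it.

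### 5.1 The radial path

Put $h=H/m\le1$, $q=1-e^{-h}\in[h/2,h]$, $\eta=\alpha/H$ and $Z=e^{2H}/\eta$. For $0\le j\le m$ let

$$t_j=e^{jh},\qquad r_j=r(t_j),\qquad\text{where } r(t)=t\Big(2-\frac{\ln t}{H}\Big).$$

Then $t_j\le r_j\le2t_j$. Define the integer masses

$$\mu_j=\lceil Z/t_j^2\rceil\quad(1\le j<m),\qquad\mu_m=\lceil Z/(qt_m^2)\rceil,\qquad\mu_0=\mu_1+\dots+\mu_m.$$

Each rounded quantity is at least $1/\eta$, so rounding multiplies it by at most $1+\eta$. For $j\ge1$, a geometric series shows that $E_j=\sum_{i\ge j}\mu_it_i$ lies between $Z/(qt_j)$ and $(1+\eta)Z/(qt_j)$. Similarly,

$$\frac{\mu_0}{E_1}\le(1+\eta)\Big(\frac1{e^h+1}+e^{h-2H}\Big)\le0.9.$$

Since $1/h\le m$, it follows that

$$\sum_j\mu_j\le CZ/h=Cme^{2H}/\alpha,\qquad\sum_j\mu_jt_j^2\le CZm. \tag{2}$$

The $\mu$-mean of $t$ is $\bar t=(\mu_0+E_1)/(2\mu_0)\le0.95\,E_1/\mu_0$. Here $E_1/\mu_0$ is the mean over the indices $i\ge1$, which is at most the mean over $i\ge j$ for every $j\ge1$. Hence $F_j=\sum_{i\ge j}\mu_i(t_i-\bar t)$ satisfies $F_0=F_{m+1}=0$ and

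$$\frac{Z}{20qt_j}\le F_j\le\frac{(1+\eta)Z}{qt_j}\qquad(1\le j\le m). \tag{3}$$

Let $\Delta_j=t_j-t_{j-1}=qt_j$ and $f_j'=(f_j-f_{j-1})/\Delta_j$. Give the edge $\{j-1,j\}$ conductance $F_j/\Delta_j$. The Laplacian of this path is $(L_{\rm rad}f)_j=(F_jf'_j-F_{j+1}f'_{j+1})/\mu_j$. Equivalently,

$$\begin{aligned}(L_{\rm rad}f)_j&=(t_j-\bar t)f'_j+\frac{F_{j+1}}{\mu_j}(f'_j-f'_{j+1})\\&=(t_j-\bar t)f'_{j+1}+\frac{F_j}{\mu_j}(f'_j-f'_{j+1}),\end{aligned} \tag{4}$$

where $f'_0$ and $f'_{m+1}$ are arbitrary. In particular, $t-\bar t$ is an eigenvector with eigenvalue $1$.

Next we turn $r$ into an eigenvector. We have $r'_j=2-j/m-\kappa\ge0$, where $\kappa=1/(m(e^h-1))\le1/H$. For $j\ge1$, (3) and (4) give

$$(L_{\rm rad}r)_j\le t_jr'_j+(1+\eta)\kappa t_j=r_j+\eta\kappa t_j\le(1+\zeta)r_j,\qquad\zeta:=\alpha/H^2.$$

Also $(L_{\rm rad}r)_0=-F_1r'_1/\mu_0\le0$. The diagonal matrix $V$ with entries

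$$V_j=1+2\zeta-(L_{\rm rad}r)_j/r_j$$

therefore satisfies $V_j\ge\zeta$ and $(L_{\rm rad}+V)r=(1+2\zeta)r$.

Two standard transformations locate the remaining eigenvalues: differentiation of a birth–death chain (see [11]) and division by a positive eigenvector.

**(a)** Suppose $L_{\rm rad}f=\lambda f$ with $f$ nonconstant. Subtract the second line of (4) at $j-1$ from the first line at $j$, and multiply by $F_j$:

$$(\lambda-1)F_j\Delta_jf'_j=\frac{F_jF_{j+1}}{\mu_j}(f'_j-f'_{j+1})+\frac{F_{j-1}F_j}{\mu_{j-1}}(f'_j-f'_{j-1}).$$

Thus $f'$ is an eigenvector, with eigenvalue $\lambda-1$, of a path on $\{1,\dots,m\}$. By (3), its masses are at most $2Z$ and its conductances are at least $cZ/h^2$. By (1), either $f$ is proportional to $t-\bar t$, or $\lambda\ge1+c_0/H^2$ for an absolute constant $c_0>0$.

**(b)** Suppose $(L_{\rm rad}+V)f=\lambda f$. Then $f/r$ is an eigenvector, with eigenvalue $\lambda-1-2\zeta$, of the path with masses $\mu_jr_j^2$ and conductances $F_jr_{j-1}r_j/\Delta_j\ge cZ/h^2$. By (1) and (2), either $f$ is proportional to $r$, or $\lambda\ge1+2\zeta+c_0/H^2$, after decreasing $c_0$ if necessary.

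Fix $\alpha=\min\{c_0/3,1/100\}$. In both (a) and (b), the second alternative now gives $\lambda\ge1+3\zeta$.

### 5.2 The graph and its spectrum

Put $\xi=(1-\frac1{2D})^{-1}$, and give the complete graph on $\Theta$ the positive weights

$$w(\theta,\theta')=\frac{\xi}{|\Theta|}\Big(1+\tfrac12\langle\theta,\theta'\rangle\Big).$$

By the moment assumptions, its Laplacian $L_{\rm ang}$ has eigenvalue $0$ on constants, $1$ on the $D$ coordinate functions, and $\xi\ge1+\frac1{2D}$ on their orthogonal complement.

The graph $\mathcal G$ has a *cell* of $\mu_j$ nodes for each pair $(j,\theta)$. Its edges are as follows.

- The cells $(j-1,\theta)$ and $(j,\theta)$ are joined with total weight $F_j/\Delta_j$.
- Distinct cells $(j,\theta)$ and $(j,\theta')$ are joined with total weight $\mu_jV_jw(\theta,\theta')$.
- Any two nodes of the same cell are joined with weight $2$.

Each total weight is spread evenly over all pairs of nodes in the two cells. The graph is connected, and (2) gives the stated bound on its size.

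Signals that are constant on cells form an invariant subspace, on which $L=L_{\rm rad}\otimes I+V\otimes L_{\rm ang}$. On the orthogonal complement, the edges inside the cells force all eigenvalues to be at least $2$.

Diagonalizing $L_{\rm ang}$ leaves one block $L_{\rm rad}$, then $D$ blocks $L_{\rm rad}+V$, and possibly some blocks $L_{\rm rad}+\xi V$. By (b), the last have all eigenvalues at least $1+2\zeta+\zeta/(2D)$.

So the $k=D+2$ smallest eigenvalues are $0$, $1$, and $1+2\zeta$ repeated $D$ times. Their eigenvectors are

$$1,\qquad t_j-\bar t,\qquad r_j\theta_1,\ \dots,\ r_j\theta_D.$$

Every other eigenvalue is at least $1+2\zeta+\zeta/(2D)$. This proves the gap estimate.

### 5.3 The error of any diffusion

Map each node $v$ of the cell $(j,\theta)$ to $x_v=(t_j,r_j\theta)\in\mathbb R^d$. Each coordinate is bandlimited. By (2), every diffusion $A$ satisfies

$$\sum_v\Big|x_v-\sum_sA_{vs}x_s\Big|^2\le\operatorname{err}(A)^2\sum_v|x_v|^2\le C\operatorname{err}(A)^2Zm|\Theta|. \tag{5}$$

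Fix a cell $(j,\theta)$, write $\dot r$ for the derivative of $r(t)$, and set

$$\phi(t,y)=r(t_j)+\dot r(t_j)(t-t_j)-\langle\theta,y\rangle.$$

This affine function vanishes on the cell. Its gradient has norm at most $\sqrt5$, since $0\le\dot r(t_j)\le2$. Its value on a cell $(i,\theta')$ is

$$\frac{t_j}{H}\int_0^{(i-j)h}se^s\,ds+\frac{r_i}{2}|\theta-\theta'|^2.$$

If $i\ne j$, the integral is at least $(1-2/e)h^2\ge h^2/4$. Since $h^2/H=\sigma^2$ and $\Theta$ is $\sigma$-separated, $\phi\ge t_j\sigma^2/4$ on every other cell.

If the cell contains no sample, each of its nodes is therefore displaced by at least $t_j\sigma^2/9$. For $j\ge1$ we have $\mu_jt_j^2\ge Z$, so the cell contributes at least $Z\sigma^4/81$ to the left side of (5). At least half of the $m|\Theta|$ cells with $j\ge1$ contain no sample. Hence $\operatorname{err}(A)\ge c\sigma^2$, which proves Proposition 5. ∎

### 5.4 Proof of the lower bound in Theorem 2

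Take

$$H=\min\Big\{\tfrac14\ln\frac NM,\ \sqrt{\frac{\alpha}{3k\gamma}},\ M^{2/d}\Big\},\qquad m=\Big\lceil(2DM)^{1/D}H^{(D-1)/(2D)}\Big\rceil.$$

For small $c_*$ we have $H\ge1$. Since $H^{d/2}\le M$, the quantity being rounded is at least $H$. Using $(2D)^{1/D}\le2$ and $H\ge c\Lambda/\sqrt k$, we obtain

$$\sigma^2\ge\tfrac1{16}(H/M^2)^{1/D}\ge c(\Lambda/M^2)^{1/D}.$$

Let $\Theta$ be a union of $\lceil M/(Dm)\rceil$ rotated copies of $\{\pm e_1,\dots,\pm e_D\}$. Such a union has the required moments. If $D=1$, there is just one copy. If $D\ge2$, add the copies one at a time as follows.

A spherical cap of chordal radius $\sigma$ has normalized measure at most $\sigma^{D-1}$, by monotonicity of surface area for convex bodies. The set already chosen is symmetric and has fewer than $2M/m$ points. A uniformly rotated new copy therefore violates $\sigma$-separation with probability less than

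$$D\,\frac{2M}{m}\,\sigma^{D-1}=\frac{2DM\,H^{(D-1)/2}}{m^D}\le1.$$

So a suitable rotation exists at every step.

We have $2M\le m|\Theta|\le2M+2Dm$. Moreover $m\le4M^{2/d}\le12M/k$, because $M\ge k$ and $k^{2/(k-1)}\le3$. The graph of Proposition 5 thus has at most $CMe^{2H}\le C\sqrt{MN}\le N$ nodes when $c_*$ is small. Its relative gap is at least $\gamma$, and $e_M(\mathcal G)\ge c\sigma^2$. ∎

## 6 Conclusion

Capturing energy at every node takes a number of samples linear in the rank of a nonnegative kernel. Accurate convex hull diffusion takes, in the worst case, a number exponential in the bandwidth. Theorem 2 determines how the size of the graph and its spectral gap affect that cost.

The extremal graphs are not built as nearest-neighbour graphs, and worst-case bounds do not contradict the experiments of [1]. Our upper bounds use weights computed from eigenvectors, and we do not claim that the kernel weights of [1] attain them. The sharp order for $\gamma>c_*/k$ is not determined here.

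## Appendix: Proofs

**Important lemmas.** The first lemma is a weighted form of a standard estimate for convex functions; compare [12].

**Lemma 6.** *Let $R\ge1$ and $0<\beta\le1$, and let $f$ be convex, nondecreasing and $1$-Lipschitz on $[0,R]$. Put $H=1+\ln R$ and $J=\lceil\min\{\sqrt{H/\beta},1/\beta\}\rceil$. There are at most $2J+1$ knots, including $0$ and $R$, whose linear interpolant is at most $f(\tau)+\beta\max\{1,\tau\}$ at every $\tau$.*

*Proof.* Cut $[0,R]$ into at most $J$ intervals inside which the slope of $f$ varies by at most $1/J$. Cut it also into $J$ intervals of measure $H/J$ for $d\tau/\max\{1,\tau\}$. On an interval of the common refinement with left endpoint $\tau_0$, the chord exceeds $f(\tau)$ by at most

$$\frac{\tau-\tau_0}{J}\le\frac{\min\{1,H/J\}}{J}\max\{1,\tau\}\le\beta\max\{1,\tau\}.\qquad∎$$

The second lemma shows that a spectral gap concentrates an eigenvector on few scales. It starts from the IMS localization identity [13].

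**Lemma 7.** *Let $Lu=\lambda u$ with $|u|=1$ and $\lambda>0$. Suppose $\lambda_k\ge(1+\gamma)\lambda$ with $0<\gamma\le1$. Put*

$$H=4/\sqrt\gamma,\qquad I_w=[e^{wH},e^{(w+1)H}),\qquad m_w=\sum_{i:\,|u[i]|\in I_w}u[i]^2\quad(w\in\mathbb Z).$$

*There is a nonempty set $Q$ of at most $3k$ integers such that $m_w\le2^{-\operatorname{dist}(w,Q)}$ for all $w$.*

*Proof.* In this proof $u_i$ denotes the entry $u[i]$. For a Lipschitz function $\chi$, put $\chi_i=\chi(|u_i|)$ and $f_i=\chi_iu_i$. Testing the eigenvalue equation against $\chi_i^2u_i$ gives

$$f^TLf-\lambda|f|^2=\sum_{i<j}W_{ij}u_iu_j(\chi_i-\chi_j)^2.$$

Pairs with $u_iu_j\le0$ contribute at most zero. If $u_i>u_j>0$, Cauchy–Schwarz gives

$$u_iu_j(\chi_i-\chi_j)^2\le(u_i-u_j)\int_{u_j}^{u_i}s^2\chi'(s)^2\,ds.$$

Summing the eigenvalue equation over $\{i:u_i>s\}$ gives

$$\sum_{u_i>s\ge u_j}W_{ij}(u_i-u_j)=\lambda\sum_{u_i>s}u_i.$$

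The same relations hold for $-u$. Therefore

$$f^TLf-\lambda|f|^2\le\lambda\sum_i|u_i|\int_0^{|u_i|}s^2\chi'(s)^2\,ds. \tag{6}$$

Let $Q$ consist of the integers $w$ such that $m_v\le2^{|v-w|}m_w$ for all $v$. Each such $w$ has $m_w>0$. Let $\psi_w$ be the continuous function that equals $1$ on $I_w$, is affine in $\ln s$ on $I_{w-1}$ and $I_{w+1}$, and vanishes elsewhere. For $w\in Q$ and $\chi=\psi_w$, the right side of (6) is at most

$$\frac{\lambda}{H^2}\Big(m_{w-1}+m_w+m_{w+1}+\sum_{j\ge0}e^{-jH}m_{w+2+j}\Big)\le\frac{10\lambda m_w}{H^2}.$$

If $|Q|>3k$, then $k+1$ elements of $Q$ are congruent modulo $3$, and their functions $\psi_w$ have supports with disjoint interiors. For any combination $\chi=\sum a_w\psi_w$ of these functions, we have $|f|^2\ge\sum a_w^2m_w$, and the right side of (6) is at most $10\lambda H^{-2}\sum a_w^2m_w$. The min–max principle gives $\lambda_k\le(1+10\gamma/16)\lambda$, a contradiction.

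Finally, given $v$, choose $w$ maximizing $m_w2^{-|w-v|}$. The triangle inequality shows that $w\in Q$, and $m_v\le m_w2^{-|w-v|}\le2^{-\operatorname{dist}(v,Q)}$. ∎

**Proof of Theorem 1.** We follow the classical passage from minimal energy to a lower bound on the potential [14]. The size of the configuration is controlled using the rank inequality of Fan and Hoffman [15].

Discard the nodes with $\mathcal T_ig=0$ and normalize $\|g(L)\|_F=1$. Write $g(L)_{ij}=\langle v_i,v_j\rangle$ with $v_i\in\mathbb R^k$, and put

$$\Sigma=\sum_iv_iv_i^T,\qquad y_i=v_i/|\mathcal T_ig|,\qquad K(i,j)=\langle y_i,y_j\rangle^2.$$

Then $\|\Sigma\|_F=1$ and $y_i^T\Sigma y_i=1$. The desired inequality reads $\sum_aK(i,\omega_a)\ge M-k+1$.

Fix $0<T<M-k+1$. Over all finite sequences $\omega_1,\dots,\omega_\ell$, maximize

$$T\ell-\sum_{a<b}K_{ab},\qquad K_{ab}:=K(\omega_a,\omega_b).$$

A maximizer exists because $K\ge0$, its diagonal is positive, and there are finitely many nodes. Comparing with one insertion and with one deletion gives

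$$\sum_aK(i,\omega_a)\ge T\ \text{ for all }i,\qquad\sum_{b\ne a}K_{ab}\le T\ \text{ for all }a.$$

Let $s_a=\sum_bK_{ab}$. Dividing $s_a\le K_{aa}+T$ by $s_a$ and summing yields

$$\ell\le\sum_a\frac{K_{aa}}{s_a}+T\sum_a\frac1{s_a}.$$

Write $z_a=y_{\omega_a}$ and $B=\sum_az_az_a^T$, so that $s_a=z_a^TBz_a$. By Cauchy–Schwarz, $K_{aa}/s_a\le z_a^TB^+z_a$, where $B^+$ is the pseudoinverse. The first sum is therefore at most $\operatorname{rank}B\le k$. The second sum, $\rho=\sum_a1/s_a$, satisfies

$$\rho^2=\Big\langle\Sigma,\sum_a\frac{z_az_a^T}{s_a}\Big\rangle^2\le\sum_{a,b}\frac{K_{ab}}{s_as_b}\le\sum_{a,b}\frac{K_{ab}}{s_a^2}=\rho.$$

Thus $\ell\le k+T<M+1$. Pad the sequence to length $M$. There are finitely many sequences of that length, so we may let $T\uparrow M-k+1$.

For sharpness, take a graph with $k$ components and let $g(L)$ be the projection onto $\ker L$. Then $K=k$ within components and $K=0$ between them. If $k$ divides $M+1$, some component receives at most $(M+1)/k-1$ samples. Its nodes retain at most the fraction $(M-k+1)/M$. This is the obstruction familiar from rounding experimental designs [16]. ∎

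**Proof of Theorem 3.** As in [7, 8], we project a net from a surrounding surface onto the body. Here that surface includes a cone.

Scale so that $a=1$, and put $\beta=\epsilon/20$. Cover $\mathbb R^d$ by $C^d$ rotated copies of $\{(t,y)\in\mathbb R\times\mathbb R^{d-1}:|y|\le t/4\}$. Treating these separately, we may assume that $K=\operatorname{conv}(X\cup\{0\})$ lies in this cone and is not $\{0\}$.

Let $x^*\in K$ have maximal norm $\rho$, and let $\pi$ be the nearest-point map onto $K$. For a unit vector $\theta\in\mathbb R^{d-1}$, put $w_\theta=(1,\theta)/\sqrt2$. Let $P$ be the convex hull of the following points:

- $0$ and $x^*$;
- $\pi(2\rho v)$, for $v$ in a $\sqrt\beta$-net of the unit sphere of $\mathbb R^d$;
- $\pi(\tau w_\theta)$, for $\theta$ in a $\sqrt\beta$-net of the unit sphere of $\mathbb R^{d-1}$ and $\tau$ a knot given by Lemma 6 for $\operatorname{dist}(\tau w_\theta,K)$ on $[0,4b]$.

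The lemma applies because $K$ is convex and contains $0$. The number of points obeys the claimed bound. By Carathéodory's theorem, we can replace each by at most $d+1$ points of $X\cup\{0\}$. It remains to estimate distances to $P$.

For $\theta$ in the net, $\operatorname{dist}(\tau w_\theta,P)$ is convex in $\tau$ and agrees with $\operatorname{dist}(\tau w_\theta,K)$ at the knots. Hence

$$\operatorname{dist}(\tau w_\theta,P)-\operatorname{dist}(\tau w_\theta,K)\le\beta\max\{1,\tau\}\qquad(0\le\tau\le4b). \tag{7}$$

Let $x=(t,y)\in K\setminus P$. Let $\nu=(\nu_0,\nu')$ be the unit vector pointing to $x$ from its nearest point in $P$. For $s>0$ and $z=x+s\nu+e$, we have

$$\operatorname{dist}(z,P)\ge\operatorname{dist}(x,P)+s+\langle\nu,e\rangle,\qquad\operatorname{dist}(z,K)\le|s\nu+e|\le s+\langle\nu,e\rangle+\frac{|e|^2}{2s}.$$

Therefore

$$\operatorname{dist}(x,P)\le\operatorname{dist}(z,P)-\operatorname{dist}(z,K)+\frac{|e|^2}{2s}. \tag{8}$$

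*Case 1: $|\nu'|\le2\nu_0$.* Then $\nu_0\ge1/\sqrt5$. The first coordinate $t^*$ of $x^*$ is at least $4\rho/\sqrt{17}$, so

$$|x|\ge\langle\nu,x\rangle\ge\langle\nu,x^*\rangle\ge\nu_0t^*/2\ge\rho/5.$$

The ray $x+s\nu$ meets the sphere of radius $2\rho$ at some $s\ge\rho$. Choose a net point $z=2\rho v$ with $|e|\le2\rho\sqrt\beta$. Since $\pi(z)\in P$, (8) gives $\operatorname{dist}(x,P)\le2\rho\beta\le10\beta|x|$.

*Case 2: $|\nu'|>2\nu_0$.* Then $|\nu'|-\nu_0\ge1/\sqrt5$, and for $s\ge0$,

$$\frac{s}{\sqrt5}-\frac{5t}4\ \le\ |y+s\nu'|-(t+s\nu_0)\ \le\ \sqrt2\,s-\frac{3t}4.$$

Since $4|x|/\sqrt{17}\le t\le|x|$, the middle expression vanishes at some $s\in[|x|/2,3|x|]$. There $x+s\nu=\tau w_\theta$ for some unit $\theta$ and some $\tau\le4|x|$. Moving $\theta$ to a net point gives a point $z$ with $|e|\le4|x|\sqrt\beta$. By (7) and (8),

$$\operatorname{dist}(x,P)\le\beta\max\{1,4|x|\}+16\beta|x|\le\epsilon\max\{1,|x|\}.\qquad∎$$

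**Proof of the upper bound in Theorem 2.** Let $y_i\in\mathbb R^d$ be the rows of $Y=(u_1|\cdots|u_d)$. Every diffusion fixes constants, so $\operatorname{err}(A)=\|(I-A)Y\|_{op}$.

Since $\sum_iy_i=0$, some set $S_0$ of at most $k$ nodes has $0\in\operatorname{conv}\{y_s:s\in S_0\}$. Using the corresponding weights in every row gives error $1$. Put $\epsilon=C_1(\Lambda/M^2)^{1/D}$, where $C_1\ge1$ is a large absolute constant. We may assume $\epsilon\le1$. As $\Lambda\ge1$,

$$1\le\epsilon^{-D/2}\sqrt\Lambda=C_1^{-D/2}M. \tag{9}$$

*Step 1: one quadratic error.* Let $B\succeq0$ have trace $1$, and put $x_i=(B+I/d)^{1/2}y_i$. Then $\sum_i|x_i|^2=2$ and $|y_i|^2/d\le|x_i|^2\le2|y_i|^2$. We claim that some $S\supset S_0$ satisfies

$$|S|\le M/k^2,\qquad\sum_i\operatorname{dist}\big(x_i,\operatorname{conv}\{x_s:s\in S\}\big)^2\le3\epsilon^2. \tag{10}$$

If $\Lambda=M^{2/d}$, then $1/\epsilon\le\Lambda$. Apply Theorem 3 with $a$ equal to the least nonzero norm. The squared error is at most $2\epsilon^2$.

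If $\Lambda=\ln(N/M)$, put $a=N^{-1/2}$ and $b=2k/\sqrt M$. Select all nodes with $|x_i|>b$; there are at most $M/(2k^2)$. Apply Theorem 3 to the others. Here $1+\ln(b/a)\le3k\Lambda$, and the squared error is at most $\epsilon^2(na^2+2)\le3\epsilon^2$.

If $\Lambda=\gamma^{-1/2}$, apply Lemma 7 to each $u_\ell$ with $1\le\ell\le d$, obtaining sets $Q_\ell$. Assign each node with $y_i\ne0$ to a class $(\ell,w)$, where $|u_\ell[i]|=\|y_i\|_\infty\in I_w$. Within a class, the norms $|x_i|$ differ by a factor of at most $2de^{4\Lambda}$. Their squares sum to at most $2d\,2^{-j}$, where $j=\operatorname{dist}(w,Q_\ell)$. At most $6k^2$ classes share a value of $j$.

Apply Theorem 3 to each class, with $a,b$ its extreme norms and with accuracy

$$\epsilon_j=\epsilon\,2^{\max\{j-4k,0\}/4}.$$

No samples are needed when $\epsilon_j>1$, since the hull contains $0$. The squared error is at most

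$$2\epsilon^2+12k^3\epsilon^2\sum_{j>4k}2^{-j}2^{(j-4k)/2}\le3\epsilon^2.$$

To count the samples, use $\sum_{j\ge0}\epsilon_j^{-D/2}\le Ck\,\epsilon^{-D/2}$.

In all three cases, $|S|\le M/(2k^2)+C^k\epsilon^{-D/2}\sqrt\Lambda$. Since $k\le3D$, (9) gives (10) once $C_1$ is large enough.

*Step 2: all signals at once.* Let $\mathcal A$ be the compact set of diffusions with at most $M/k^2$ samples, and put $R(A)=Y^T(I-A)^T(I-A)Y$. By (10), for every $B$ as above some $A\in\mathcal A$ satisfies $\operatorname{tr}(BR(A))\le3\epsilon^2$.

The minimax theorem gives a convex combination $\sum_j\vartheta_jR(A_j)\preceq3\epsilon^2I$. By Carathéodory's theorem, $d(d+1)/2+1\le k^2$ terms suffice. Then $\bar A=\sum_j\vartheta_jA_j$ uses at most $M$ samples. By convexity, for every $v\in\mathbb R^d$,

$$|(I-\bar A)Yv|^2\le\sum_j\vartheta_j\,v^TR(A_j)v\le3\epsilon^2|v|^2.\qquad∎$$

**Proof of Theorem 4.** We use a leave-one-out argument in the manner of Efron [17]. With $y_i$ as in the previous proof, put $z_i=\sqrt n\,y_i$, so that $p_i=(1+|z_i|^2)/(kn)$. Draw $Z_0,\dots,Z_M$ independently among the $z_i$ according to $p$, and set

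$$\xi=\frac{\operatorname{dist}(Z_0,\operatorname{conv}\{Z_1,\dots,Z_M\})}{\sqrt{1+|Z_0|^2}}.$$

Let $z_*$ have least norm among these $M+1$ points, so that $|Z_j-z_*|\le2|Z_j|$. For $\epsilon\le1$, apply Theorem 3 with origin $z_*$. It gives at most $(C/\epsilon)^{d/2}$ indices, including that of $z_*$, whose hull is within $\epsilon|Z_j|$ of each $Z_j$.

Every unselected point is thus within that distance of the hull of the other $M$ points. By exchangeability, $\mathbb P(\xi>\epsilon)\le(C/\epsilon)^{d/2}/M$. Since $d\ge5$, integration gives

$$\mathbb E\min\{\xi,1\}^2\le CM^{-4/d}.$$

At least half of the nodes have $|z_i|^2\le2d$. One of them occurs among $Z_1,\dots,Z_M$ with probability at least $1-e^{-M/(2k)}\ge7/8$. On that event, $\xi^2\le1+2d\le2k$ for every value of $Z_0$. The diffusion that sends each $z_i$ to its nearest point in the sampled hull then satisfies

$$\operatorname{err}(A)^2\le\|(I-A)Y\|_F^2=k\,\mathbb E[\xi^2\mid Z_1,\dots,Z_M]\le2k^2\,\mathbb E[\min\{\xi,1\}^2\mid Z_1,\dots,Z_M].$$

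Markov's inequality, with failure probability $1/8$, completes the proof. ∎
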